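# Global identification of ANN-GARCH models: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine exactly when the law of the data identifies a GARCH model whose parameters are driven by an artificial neural network (ANN). The logistic network may have any depth, width and connection pattern. Its inputs may include past returns, covariates, rolling variances and any number of lags of the conditional variance itself. An irreducible model is globally identified, up to relabelling and sign changes of its nodes, if and only if two conditions hold. The innovations must have infinite support, and the persistence parameter must not return to a finite set within a bounded time. When only one lag of the conditional variance is fed back, the first condition alone is necessary and sufficient. No stationarity, contraction, density or genericity assumption is made.

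**JEL classification:** C22, C45, C58

**Keywords:** GARCH, Neural network, Identification, Minimality, Time-varying parameters

## 1 Introduction

Fixed parameters are a well-known limitation of the GARCH model (Engle, 1982; Bollerslev, 1986). In the ANN-GARCH model of Dufays and Nongni (2018), hereafter DN, the long-run variance and the persistence are the outputs of a neural network. The weights then indicate which variables drive volatility, provided that the data determine them. Theorem 3 of DN states global identification and minimality for two chain-like architectures with at most three hidden layers. Identification there means that the weights can be recovered from the input-output map of the network.

That question is now well understood. Sussmann (1992) and Hwang and Ding (1997) treat one hidden layer, and Fefferman (1994) treats generic deep networks. Vlačić and Bölcskei (2021) settle it for all irreducible feedforward tanh networks, and hence for logistic ones. Grohs and Trödler (2026) add full rank of the parametrization and recovery from finitely many generic input points. Removing the bound of three layers is therefore already possible when the outputs are observed and the inputs vary freely.

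Neither is true in a volatility model. The two outputs are seen only through one conditional variance, and the inputs are produced by the model. The application in DN already uses a return together with its square. More seriously, if lagged conditional variances are inputs, the variance equation ties the inputs together. They then lie on a thin, generally non-algebraic set that depends on the unknown parameters, and different networks can agree on that set.

In the time series literature, the standard GARCH model is identified, under a coprimality condition, once the squared innovation is non-degenerate (Berkes et al., 2003). Douc et al. (2021) give necessary and sufficient conditions for observation-driven models, which are explicit for linear recursions. Models with a single layer of logistic transitions are studied by Medeiros and Veiga (2009), Meitz and Saikkonen (2011) and Noh and Lee (2016); the smooth transition theorem of the last paper is stated for innovations with full support. Deng et al. (2026) use deep networks of lagged returns and lagged conditional variances. They estimate the recursion in mean square under a contraction condition, which does not determine the weights.

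This paper characterizes identification from the law of the data. The competing model may have any architecture and any number of lags. Theorem 1 shows that there are exactly two obstructions: innovations with finite support, and a persistence parameter that keeps returning to a finite set. The second comes from an exact identity between the logistic function and the link of the long-run variance. Theorem 2 shows that it disappears when at most one lag of the conditional variance is fed back, and Corollary 1 shows that it is present with two. Corollary 2 covers the two DN architectures at every depth and supplies a sign restriction that is missing from their one factor statement.

The proofs rest on the transcendence theorem of Ax (1971) and on the o-minimality of the real exponential field. Ax's theorem has also been applied to neural networks by Marcotte and Bruna (2026), for an interpolation problem. The main step here is to show that the GARCH recursion creates no algebraic relation that a second network could exploit.

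Section 2 defines the model. Section 3 states the identification results and Section 4 concludes. The proofs are in Appendix A.

## 2 Model definition

### 2.1 Model specification

We observe $\xi_t=(y_t,z_t)$, where $y_t$ is a return and $z_t$ is a possibly empty vector of covariates. Let $\mathcal F_t$ be the observed history up to date $t$, and let $f(u)=(1+e^{-u})^{-1}$. For $\alpha\in(0,1)$, the ANN-GARCH equations of DN can be written as

$$
y_t=\sigma_t\eta_t,\qquad 
\sigma_t^2=\alpha y_{t-1}^2+(1-\alpha)\big[(1-\tilde\beta_t)\bar\omega_t+\tilde\beta_t\sigma_{t-1}^2\big], \tag{1}
$$

$$
\bar\omega_t=-\ln f(A_t)=\ln(1+e^{-A_t}),\qquad \tilde\beta_t=f(B_t), \tag{2}
$$

where $A_t$ and $B_t$ are the network outputs. The persistence is $\alpha+(1-\alpha)\tilde\beta_t$. The minus sign in (2) is absent from DN, but it is needed for $\bar\omega_t$ to be positive, as they intend.

A model *generates* the observed process if the following holds for all sufficiently large $t$: equations (1) and (2) are satisfied, $\sigma_t>0$ is $\mathcal F_{t-1}$-measurable, and $\eta_t\sim IID(0,1)$ is independent of $\mathcal F_{t-1}$. This covers recursions started from any fixed presample values, and stationary solutions in which $\sigma_t$ is a function of the observed past.

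Since $\sigma_t^2=\mathbb E[y_t^2\mid\mathcal F_{t-1}]$, whether a model generates the process depends only on the law of the data. Two models that generate it share $\sigma_t^2$ and $\eta_t$ for large $t$.

### 2.2 ANN structure

For a lag order $p\ge1$, the *state* is

$$S_t=(\xi_{t-1},\dots,\xi_{t-p},\sigma^2_{t-1},\dots,\sigma^2_{t-p}).$$

The input vector $x_t\in\mathbb R^d$ lists, without repetition, the monomials of degree one and two in the coordinates of $\xi_{t-1},\dots,\xi_{t-p}$, followed by $\sigma_{t-1}^2,\dots,\sigma^2_{t-p}$. Lagged returns, returns on fixed portfolios, and rolling variances and covariances are all linear combinations of these inputs.

The network has $N\ge0$ hidden nodes $H_{it}=f(u_{it})$, whose *net inputs* and outputs are

$$
u_{it}=b_i+w_i^\top x_t+\sum_{j<i}\delta_{ij}H_{jt},\qquad
A_t=\gamma_{10}+\sum_{i=1}^N\gamma_{1i}H_{it},\qquad 
B_t=\gamma_{20}+\sum_{i=1}^N\gamma_{2i}H_{it}. \tag{3}
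$$

We write $\delta_i=(\delta_{i1},\dots,\delta_{iN})$, with $\delta_{ij}=0$ for $j\ge i$, and $\gamma_2=(\gamma_{21},\dots,\gamma_{2N})$. Any weight may be zero, so (3) contains every feedforward arrangement of hidden nodes, including skip connections. The number of hidden layers is the length of the longest chain of hidden nodes joined by nonzero weights.

Let $\mathcal M_q$ be the class of models, with arbitrary $N$ and $p$, whose networks give zero weight to $\sigma_{t-j}^2$ for all $j>q$. Let $\mathcal M_\infty$ be the class of all models. To compare two models, we give them the same $p$ by adding zero weights.

## 3 Identification of the model

Two operations leave the outputs unchanged. One is to relabel the nodes. The other, a *sign change*, replaces $H_{it}$ by $1-H_{it}=f(-u_{it})$ and adjusts the weights and biases wherever that node is used. Two models are *equivalent* if they have the same $\alpha$ and their networks differ only by these operations.

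**Definition 1.** A model is *irreducible* if

(R.1) $(w_i,\delta_i)\ne0$ for every $i$;

(R.2) $(b_i,w_i,\delta_i)\neq\pm(b_j,w_j,\delta_j)$ whenever $i\ne j$;

(R.3) every hidden node has a nonzero weight in a later node or in an output.

These are the regularity conditions of Vlačić and Bölcskei (2021), and they involve no loss of generality. A node violating (R.1) is constant and can be absorbed in the biases. If two nodes violate (R.2), they have the same parents and the later can be expressed through the earlier. A node violating (R.3) can be deleted. Repeating these steps *reduces* any model to an irreducible one in the same class, with the same outputs and no more nodes or layers.

**Definition 2.** Let $M\in\mathcal M_q$ be irreducible and generate the process. It is *globally identified in $\mathcal M_q$* if every irreducible model in $\mathcal M_q$ that generates the process is equivalent to $M$. It is *minimal in $\mathcal M_q$* if no model in $\mathcal M_q$ with fewer hidden nodes, or with fewer hidden layers, generates the process.

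Global identification implies minimality, because any competitor reduces to a model equivalent to $M$.

The model does not specify the law of the covariates, so we need them to vary. The following assumption is void when there are none.

**Assumption 1.** *For all $t$ and $i$, the conditional law of $z_{ti}$ given $\mathcal F_{t-1}$, $y_t$ and $z_{t1},\dots,z_{t,i-1}$ has infinite support almost surely.*

Our main result is the following.

**Theorem 1.** *Let an irreducible model $M$ generate a process satisfying Assumption 1. Then $M$ is globally identified in $\mathcal M_\infty$ if and only if both of the following hold:*

*(C.1) the law of $\eta_t$ has infinite support;*

*(C.2) for every finite set $K\subset\mathbb R$ and every $n\ge1$,*

$$\mathbb P\big(\tilde\beta_{t+1}\notin K,\dots,\tilde\beta_{t+n}\notin K\big)>0\quad\text{for arbitrarily large }t.$$

*In that case $M$ is also minimal in $\mathcal M_\infty$.*

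*Proof.* See Appendix A. □

Condition (C.1) allows discrete innovations. Condition (C.2) holds, for instance, whenever $\tilde\beta_t$ has no atoms. Its necessity comes from the identity

$$
f\big(\ln(1+e^{-A})\big)+\tfrac12 f(A+\ln2)=1, \tag{4}
$$

whose two terms are $(1+e^{-A})/(2+e^{-A})$ and $1/(2+e^{-A})$. If $\tilde\beta_t$ takes a known value, equation (1) makes $\bar\omega_t$ a linear combination of $\sigma_t^2$, $\sigma_{t-1}^2$ and $y_{t-1}^2$. A later node can then compute $f(\bar\omega_t)$, and (4) becomes an exact relation between two different nodes. Theorem 1 says that this mechanism and finite support are the only causes of non-identification.

The mechanism needs two lags of the conditional variance.

**Theorem 2.** *Let an irreducible model $M\in\mathcal M_1$ generate a process satisfying Assumption 1. Then $M$ is globally identified in $\mathcal M_1$ if and only if (C.1) holds. In that case $M$ is also minimal in $\mathcal M_1$.*

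*Proof.* See Appendix A. □

For such models, identification against all competitors can be read from the weights.

**Corollary 1.** *In the setting of Theorem 2, $M$ is globally identified in $\mathcal M_\infty$ if and only if (C.1) holds and $\gamma_2\ne0$. If $\gamma_2=0$, identification already fails in $\mathcal M_2$.*

*Proof.* See Appendix A. □

We now return to the DN architectures. Fix explanatory variables that are linearly independent linear forms in $x_t$ and do not involve $\sigma^2_{t-j}$ for $j\ge2$. The *multiple factor* structure sends each variable through its own chain of $\ell$ nodes. The *one factor* structure sends one linear combination of the variables through a single chain of $\ell$ nodes. In both, the outputs use only the last node of each chain.

**Corollary 2.** *Suppose that Assumption 1 and (C.1) hold. In either structure, require that*

*(i) the weights between consecutive hidden nodes are positive;*

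*(ii) in the first node of each chain, the first nonzero weight on an explanatory variable is positive;*

*(iii) the last node of each chain has at least one nonzero output weight.*

*Then, within that structure, the law of the data determines the depth $\ell\geq 1$, whatever its value, and all the parameters. The model is minimal in $\mathcal M_1$, and in $\mathcal M_\infty$ if $\gamma_2\neq0$.*

*Proof.* See Appendix A. □

Restriction (ii) is missing from Assumption 2 of DN, which concerns the one factor structure, and it cannot be omitted. With $\ell=1$, replacing $(w_1,b_1,\gamma_{k1},\gamma_{k0})$ by $(-w_1,-b_1,-\gamma_{k1},\gamma_{k0}+\gamma_{k1})$ for $k=1,2$ respects that assumption and preserves both outputs. These comments refer to the January 2018 version.

## 4 Conclusion

We have characterized the irreducible ANN-GARCH models that are determined by the law of the data. Under the two conditions of Theorem 1, that law fixes the ARCH coefficient, the relevant inputs, the architecture and the weights, up to equivalence. If either condition fails, a non-equivalent irreducible model generates the same process. The results concern logistic networks and identification only. They do not provide rates of estimation.

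## A Proofs

### A.1 Cited results

Throughout, analytic means real-analytic. A set or function is *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\times,<,\exp)$. We use two published results.

**(F1)** (Wilkie, 1996; van den Dries and Miller, 1994.) Every definable subset of $\mathbb R^n$ is a finite union of connected analytic submanifolds. In particular, a definable analytic function on $\mathbb R$ with infinitely many zeros vanishes identically.

**(F2)** (Ax, 1971, Theorem 3.) Let $\varphi_1,\dots,\varphi_n$ be analytic functions of $\zeta\in\mathbb R^D$ that are $\mathbb Q$-linearly independent modulo constants. Then the transcendence degree of $\mathbb R(\varphi,e^\varphi)$ over $\mathbb R$ is at least $n$ plus the generic rank of the Jacobian of $\varphi$.

Under the hypothesis of (F2),

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(\zeta,\varphi,e^\varphi)\ge D+n. \tag{5}
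$$

To see this, adjoin functions $\lambda_1\zeta_1,\dots,\lambda_D\zeta_D$, choosing each $\lambda_i$ outside a countable set so that linear independence is preserved. Then (F2) gives the bound $n+2D$. Discarding the $D$ elements $e^{\lambda_i\zeta_i}$ gives (5).

### A.2 Four lemmas

Call a family of functions *separated* if its members are nonconstant and no two are equal or opposite.

Let $\mathcal U$ be a finite set of analytic functions of $\zeta\in\mathbb R^D$, and let $\mathcal E=\mathbb R(e^u:u\in\mathcal U)$. Thus $f(u)\in\mathcal E$ for $u\in\mathcal U$. Let $L=(L_1,\dots,L_l)$, where $L_j=\ln(1+e^{-v_j})$ and $v_1,\dots,v_l$ is a separated family in $\mathcal U$. We call the pair $(\mathcal U,L)$ *free* if

- $\mathcal U\subset\mathcal E[\zeta,L]$, and
- whenever $\sum_jr_jL_j$, with integers $r_j$, equals a constant plus an integer combination of elements of $\mathcal U$, all the $r_j$ are zero.

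**Lemma 1.** *Let $(\mathcal U,L)$ be free.*

*(a) The coordinates of $\zeta$ and $L$ are algebraically independent over $\mathcal E$.*

*(b) If $u_1,\dots,u_n\in\mathcal U$ are separated, then $1,f(u_1),\dots,f(u_n)$ are linearly independent over $\mathbb R$.*

*(c) Let $v\in\mathcal U\cap\mathcal E$. If $v_1,\dots,v_l,v$ are separated, appending $\ln(1+e^{-v})$ to $L$ gives a free pair. Otherwise $\ln(1+e^{-v})\in\mathcal E[L]$.*

*Proof.* (a) Modulo constants, $\mathcal U$ generates a finitely generated torsion-free abelian group. Choose a basis $g_1,\dots,g_k$ consisting of integer combinations of elements of $\mathcal U$, and put $X_i=e^{g_i}$. Then $\mathcal E=\mathbb R(X)$.

By freeness, $g$ and $L$ are jointly $\mathbb Q$-linearly independent modulo constants. Moreover, the $g_i$ and the $e^{L_j}$ belong to $\mathbb R(\zeta,X,L)$. By (5), this field has transcendence degree at least $D+k+l$, which is its number of generators. Hence $\zeta,X,L$ are algebraically independent over $\mathbb R$.

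(b) Write $u_j=m_j^\top g+b_j$ with $m_j\in\mathbb Z^k\setminus\{0\}$. A linear relation among $1$ and the $f(u_j)$ is an identity of rational functions in the independent elements $X$. It therefore survives the substitution $X_i=e^{\lambda_i\tau}$, $\tau\in\mathbb R$, where the $\lambda_i$ are $\mathbb Q$-linearly independent reals. This replaces the $u_j$ by the separated functions $a_j\tau+b_j$, where $a_j=m_j^\top\lambda$.

The resulting one-variable statement is classical (Sussmann, 1992). For completeness, use $f(-u)=1-f(u)$ to make all $a_j$ positive. Among the terms with nonzero coefficient, take one with the largest $a_j$. It has a pole at $\tau=(\mathrm i\pi-b_j)/a_j$. Another term with $a_i\le a_j$ has a pole there only if $(a_i,b_i)=(a_j,b_j)$. The pole cannot cancel, so the relation is trivial.

(c) In the separated case, put $v_{l+1}=v$. A relation contradicting freeness gives, after exponentiation,

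$$\prod_{j\le l+1}(1+e^{-v_j})^{r_j}=C\,X^m,\qquad r\neq0,\ C>0,\ m\in\mathbb Z^k .$$

Make the substitution used in (b), so that $v_j$ becomes $a_j\tau+b_j$, and take the logarithmic derivative. Then $\sum_jr_ja_jf(a_j\tau+b_j)$ is constant, which was just shown to be impossible.

In the other case, $v$ is constant or equals $\pm v_j$ for some $j$. Then $\ln(1+e^{-v})$ is a constant, $L_j$ or $L_j-v$. □

**Lemma 2.** *Evaluate two irreducible networks at a common input vector $x$ whose coordinates are functions on some set. Let $\mathbb F\subset\mathbb R$ be a field containing their parameters. Assume the following.*

*(I) If $u_1,\dots,u_n$ are separated net inputs taken from the two networks, and $c_0+c^\top x+\sum_je_jf(u_j)=0$ with $c\in\mathbb F^d$ and $c_0,e_j\in\mathbb R$, then all these coefficients vanish.*

*Then the net inputs of each network are separated. If, in addition, the two networks have the same outputs, they differ only by relabelling and sign changes.*

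*Proof.* Consider one network and suppose that $u_1,\dots,u_{i-1}$ are separated. If $u_i$ were constant, (I) would contradict (R.1). If $u_i=\pm u_j$ for some $j<i$, (I) would contradict (R.2). The first claim follows by induction.

Match a node of the first network with a node of the second when their net inputs are equal or opposite. By the first claim, each node has at most one match. After sign changes, matched net inputs are equal.

Apply (I) to the equality of the outputs. The output biases agree, matched nodes have equal output weights, and unmatched nodes have zero output weights. Next apply (I) to the equality of two matched net inputs. Their biases, input weights and weights on matched nodes agree, and their weights on unmatched nodes are zero.

If either network had unmatched nodes, the last of them would have no nonzero outgoing weight, contrary to (R.3). So all nodes are matched and all parameters agree. □

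**Lemma 3.** *Suppose that Assumption 1 and (C.1) hold. Let $\Phi$ be definable and analytic on the whole space, and let $t$ be large. If $\Phi(S_{t+1},\xi_{t+1},\dots,\xi_{t+n})=0$ almost surely, then almost surely the function $\Phi(S_{t+1},\cdot)$ vanishes identically.*

*Proof.* List the coordinates of $\xi_{t+1},\dots,\xi_{t+n}$ in order as $\zeta_1,\dots,\zeta_D$. Each $\zeta_k$ has infinite conditional support given $\mathcal F_t$ and $\zeta_1,\dots,\zeta_{k-1}$. This follows from (C.1) for returns and from Assumption 1 for covariates. Also, $S_{t+1}$ is $\mathcal F_t$-measurable.

Suppose that $\Phi(S_{t+1},\zeta_1,\dots,\zeta_k,\cdot)\equiv0$ almost surely, as is true for $k=D$. Fix $\rho\in\mathbb Q^{D-k}$. Almost surely, the continuous function

$$\tau\mapsto\Phi(S_{t+1},\zeta_1,\dots,\zeta_{k-1},\tau,\rho)$$

vanishes on the conditional support of $\zeta_k$. By (F1), it vanishes identically. Taking all rational $\rho$ and using continuity gives the statement for $k-1$. The case $k=0$ is the lemma. □

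The next lemma uses a finite-difference construction like the one by which Lin et al. (2017) approximate products.

**Lemma 4.** *Let $D_1,\dots,D_n$ be affine combinations of the inputs and hidden nodes of a network. Suppose that none vanishes identically as a function of the state. After adding nodes, there is a linear combination $\Delta$ of hidden nodes that is not identically zero and that vanishes wherever some $D_i$ does.*

*Proof.* Choose $b$ with $f^{(n)}(b)\ne0$ and set

$$\Delta=\sum_{J\subset\{1,\dots,n\}}(-1)^{n-|J|}f\Big(b+\varepsilon\sum_{i\in J}D_i\Big).$$

If $D_i=0$, the terms $J$ and $J\cup\{i\}$ cancel for each $J$ not containing $i$. By analyticity, there is a state at which no $D_i$ vanishes. At that state $\Delta=\varepsilon^nf^{(n)}(b)\prod_iD_i+O(\varepsilon^{n+1})$, which is nonzero for small $\varepsilon\neq0$. □

### A.3 Proofs of the main results

Write the variance equation of $M$ as $\sigma_t^2=G(S_t)$. The function $G$ is definable and analytic on the whole Euclidean state space.

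We use deterministic trajectories. Given a state $a$ and free variables $\xi_1,\xi_2,\dots$, put $s_1=a$ and $h_k=G(s_k)$. Obtain $s_{k+1}$ from $s_k$ by inserting $(\xi_k,h_k)$ and dropping the oldest lag. Let $A_k,B_k,\omega_k,\beta_k$ be the values of $A,B,\bar\omega,\tilde\beta$ at $s_k$. For $k\ge2$,

$$
h_k=\alpha y_{k-1}^2+(1-\alpha)\big[(1-\beta_k)\omega_k+\beta_kh_{k-1}\big]. \tag{6}
$$

All these quantities are definable analytic functions of $(a,\xi)$. Primes refer to a second model $M'$.

**Proof of Theorem 1: sufficiency.** Assume (C.1) and (C.2), and let an irreducible $M'$ also generate the process. Let $\mathbb F$ be the countable field generated by the parameters of the two models. Put $T=p+3$ and $\zeta=(\xi_1,\dots,\xi_{T-1})\in\mathbb R^D$.

*Step 1: choice of an initial state.* The set

$$Z=\{a:\ G(s_T)=G'(s_T)\text{ for all }\zeta\in\mathbb R^D\}$$

is definable. Here $s_T$ is computed with $M$. Both models have the same conditional variances, so Lemma 3 gives $S_{t+1}\in Z$ almost surely for all large $t$.

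By (F1), $Z$ is a finite union of connected analytic manifolds $Z_j$. Let $K$ be the set of numbers $\kappa$ such that $\beta_k\equiv\kappa$ on $Z_j\times\mathbb R^D$ for some $j$ and some $k\le T$. This set is finite.

By (C.2), for some large $t$ there is a sample path with $S_{t+1}\in Z$ and $\tilde\beta_{t+1},\dots,\tilde\beta_{t+T}\notin K$. Take $Z_j$ containing this value of $S_{t+1}$. None of $\beta_1,\dots,\beta_T$ is constant on $Z_j\times\mathbb R^D$, so their level sets there are closed and nowhere dense. By Baire's theorem, there is a point of $Z_j\times\mathbb R^D$ at which none of them takes a value in $\mathbb F$.

Fix the first component $a$ of that point, and regard everything from now on as a function of $\zeta$. We have obtained

$$
G(s_T)\equiv G'(s_T),\qquad\text{and no }\beta_k,\ k\le T,\text{ is a constant belonging to }\mathbb F. \tag{7}
$$

The quantities $h_k$ with $k\le1$, and all network values at date 1, are constants.

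*Step 2: construction of a pair $(\mathcal U,L)$.* Start from the empty pair. For $k=2,\dots,T$ in turn, do the following.

1. Add to $\mathcal U$, one at a time, the net inputs of $M$ at $s_k$ in their order, then $A_k$ and $B_k$.
2. Append $\omega_k$ to $L$ if $A_k$, together with the functions $v_j$ already used in $L$, forms a separated family.

We then call date $k$ *completed*. At the end, carry out the same two operations for $M'$ at $s_T$.

We show by induction that the pair is free at every stage. The outputs are affine in the hidden nodes, so they belong to $\mathcal E$. By Lemma 1(c), the second operation therefore preserves freeness and leaves $\omega_k\in\mathcal E[L]$ in all cases. By (6), $h_k\in\mathcal E[y_1,\dots,y_{k-1},L]$ at each completed date. The first operation requires the following claim.

*Claim.* Suppose that the current pair is free and that

$$
\sum_jr_jL_j=Q(\zeta)+\sum_{k\ge2}c_kh_k+e. \tag{8}
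$$

Here the $r_j$ are integers, the second sum is over completed dates, $c_k\in\mathbb F$ and $e\in\mathcal E$. The real polynomial $Q$ has degree at most two, and its coefficients of degree two lie in $\mathbb F$. Then all $r_j$ vanish, and $c_k=0$ for $k\ge3$.

By Lemma 1(a), we may compare coefficients in the polynomial ring $\mathcal E[\zeta,L]$. Suppose that the largest $n$ with $c_n\ne0$ is at least 3. By (6), the monomial $y_{n-2}^2$ has coefficient $\alpha(1-\alpha)\beta_n$ in $h_n$, coefficient $\alpha$ in $h_{n-1}$, and coefficient zero in every earlier $h_k$. If $\theta\in\mathbb F$ is its coefficient in $Q$, then (8) gives

$$0=\theta+\alpha c_{n-1}+\alpha(1-\alpha)c_n\beta_n .$$

Thus $\beta_n$ is a constant in $\mathbb F$, contrary to (7). Hence $c_k=0$ for $k\ge3$.

Suppose next that $c_2\ne0$ and that $\omega_2$ is nonconstant. Then $\omega_2=L_1$, and comparing its coefficients gives $r_1=c_2(1-\alpha)(1-\beta_2)$. This again contradicts (7). In the remaining cases, the right side of (8) lies in $\mathcal E[\zeta]$, so all $r_j$ vanish. The claim is proved.

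Now let a function $u$ be added to a free pair by the first operation. By (3), both $u$ and every earlier element of $\mathcal U$ have the form of the right side of (8), with $\mathcal E$ the field before the addition. Indeed, the coordinates of $a$ affect only the constant and linear terms of the polynomial part.

It follows that $u\in\mathcal E[\zeta,L]$. It also follows that a constant plus an integer combination of $\mathcal U\cup\{u\}$ has the same form. By the claim, such a function can equal $\sum_jr_jL_j$ only if all $r_j$ vanish. The enlarged pair is therefore free, which completes the induction.

*Step 3: recovery of $\alpha$ and of the two outputs.* Use the final pair. We have $\beta_T,\beta'_T\in\mathcal E$ and $\omega_T,\omega_T'\in\mathcal E[L]$. By (7),

$$
\alpha y_{T-1}^2+(1-\alpha)\big[(1-\beta_T)\omega_T+\beta_Th_{T-1}\big]
=\alpha' y_{T-1}^2+(1-\alpha')\big[(1-\beta'_T)\omega'_T+\beta'_Th_{T-1}\big].
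$$

Compare coefficients in $\mathcal E[\zeta,L]$. The monomial $y_{T-1}^2$ gives $\alpha=\alpha'$. The monomial $y_{T-2}^2$, whose coefficient in $h_{T-1}$ is $\alpha\neq0$, gives $\beta_T=\beta_T'$. What remains is $\omega_T=\omega_T'$. The links in (2) are injective, so $A_T=A_T'$ and $B_T=B_T'$.

*Step 4: recovery of the network.* Let $x$ be the input vector at $s_T$. It consists of the monomials of degree one and two in $\xi_3,\dots,\xi_{T-1}$, and of $h_3,\dots,h_{T-1}$.

A relation as in (I) is therefore a case of (8) with all $r_j=0$. By the claim, the coefficients of the $h_k$ vanish. By Lemma 1(a), so do those of the monomials. By Lemma 1(b), so do the remaining ones. Thus (I) holds, and Lemma 2 shows that $M'$ is equivalent to $M$. Minimality follows as noted after Definition 2. □

**Proof of Theorem 1: necessity.** It suffices to find functions $D_i$ as in Lemma 4 such that, for all large $t$, almost surely one of them vanishes at $S_t$. We may increase $p$ for this purpose.

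Given such functions, add the required nodes to $M$, replace $B$ by $B+\Delta$, and reduce the result to an irreducible model $M'$. Since $\Delta(S_t)=0$ for large $t$, this model generates the process. It is not equivalent to $M$, because equivalent models have the same output $B$ at every state.

If (C.1) fails, take

$$D_c=y_{t-1}^2-c\,\sigma_{t-1}^2, \tag{9}$$

where $c$ ranges over the finite support of $\eta_t^2$.

If (C.2) fails, there are a finite set $K\subset(0,1)$ and an integer $n$ such that, for all large $t$, almost surely $\tilde\beta_{t-j}\in K$ for some $j\in\{1,\dots,n\}$. For $1\le j\le n$ and $\kappa\in K$, take

$$
D_{j,\kappa}=f\!\left(\frac{\sigma^2_{t-j}-\alpha y^2_{t-j-1}-(1-\alpha)\kappa\,\sigma^2_{t-j-1}}{(1-\alpha)(1-\kappa)}\right)+\frac12f(A_{t-j}+\ln2)-1. \tag{10}
$$

Here $A_{t-j}$ is computed by a copy of the network of $M$ whose inputs are lagged by $j$ periods. The function $D_{j,\kappa}$ is strictly increasing in the state coordinate $\sigma_{t-j}^2$, so it is not identically zero. When $\tilde\beta_{t-j}=\kappa$, the fraction equals $\bar\omega_{t-j}$ by (1), and $D_{j,\kappa}=0$ by (4). □

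**Proof of Theorem 2.** Necessity follows from (9), which uses only the first lag of the conditional variance.

For sufficiency, we first prove the following property.

(P) *Fix a state $a$ and $k\ge p+2$. If an analytic function $\Psi$ satisfies $\Psi(\xi_{k-1},\dots,\xi_{k-p},h_{k-1})=0$ along every trajectory from $a$, then $\Psi\equiv0$.*

The outputs are bounded, so the $\beta_j$ have a positive lower bound $\underline\beta$. Let $y_1\to\infty$ with all other variables fixed. Then $h_2\to\infty$. Since $h_j\ge(1-\alpha)\underline\beta h_{j-1}$ whenever $h_{j-1}>0$, also $h_{k-1}\to\infty$. The last argument of $\Psi$ thus covers an interval while the others stay fixed at arbitrary values. Analyticity gives (P).

Assume (C.1), and let an irreducible $M'\in\mathcal M_1$ also generate the process. By Lemma 3, the set $Z$ of Step 1 is nonempty. By (P), $G$ and $G'$ then agree as functions of the free variables $\zeta=(\xi_{t-1},\dots,\xi_{t-p},\sigma_{t-1}^2)$.

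Let $\mathcal U$ consist of the net inputs and outputs of both networks, as functions of this $\zeta$. With $L$ empty, the pair is free. Two applications of Lemma 1(c) give a free pair with $\bar\omega,\bar\omega'\in\mathcal E[L]$.

Comparing the coefficients of $y_{t-1}^2$ and $\sigma^2_{t-1}$ in $G=G'$ gives $\alpha=\alpha'$ and $\tilde\beta=\tilde\beta'$, and then $\bar\omega=\bar\omega'$. The inputs are distinct nonconstant monomials in $\zeta$, so Lemma 1(a) and (b) give (I). Lemma 2 completes the proof. □

**Proof of Corollary 1.** If $\gamma_2=0$, then $\tilde\beta_t$ equals a constant $\kappa$. The single function $D_{1,\kappa}$ in (10) produces a non-equivalent competitor, and it belongs to $\mathcal M_2$.

By Theorem 1, it remains to show that (C.1) and $\gamma_2\ne0$ imply (C.2). Suppose that (C.2) fails for $K$ and $n$. Apply Lemma 3 to

$$\Phi=\prod_{k=p+2}^{p+n+1}\ \prod_{\kappa\in K}(\beta_k-\kappa).$$

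For some initial state $a$, this product vanishes along every trajectory. By analyticity, so does one of its factors. By (P), the output $B$ is then a constant function of the state.

As in the proof of Theorem 2, with $M'=M$, property (I) holds for the free inputs. By Lemma 2, the net inputs of $M$ are separated. Applying (I) to the constant function $B$ gives $\gamma_2=0$, a contradiction. □

**Proof of Corollary 2.** The restrictions and the linear independence of the explanatory variables imply (R.1)–(R.3). By Theorem 2, two models of the same structure that generate the process are equivalent.

An equivalence preserves the connections between nodes, and it preserves the input weights of each node up to sign. It therefore sends each chain to the chain with the same explanatory variables, node by node in order. In particular, the depths agree.

Restriction (ii) excludes a sign change at the first node of a chain. If a node has no sign change, (i) excludes one at the next node. All the parameters therefore agree. Minimality follows from Theorem 2 and Corollary 1. □
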